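# A one-step hardness proof for activity preserving graph simplification

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the problem of keeping a few arcs of a directed graph so that many nodes of a given set of traces stay reachable from their sources. Bonchi et al. (2013) proved it NP-hard by a reduction from SETCOVER. We give a short proof of the same theorem that assumes only the NP-completeness of satisfiability. It merges their star-shaped graph with a folklore encoding of truth assignments, so that one reduction replaces a chain of four. Additionally, a second short reduction, from CLIQUE, shows that the problem remains NP-hard when all traces are trees of depth at most two and the coverage ratio is part of the input. This answers a question of Bonchi et al.

**Keywords** Graph sparsification · Propagation traces · NP-hardness

## 1 Introduction

A large graph is often replaced by a sparse subgraph that retains some feature of interest, such as distances or cuts. In the formulation of Bonchi et al. (2013), this feature is recorded activity. The input contains *traces* that show how items spread through the graph. The (k, η)-COVER problem asks whether k arcs are enough to connect a fraction η of the non-source activations to a source of their trace. The main theorem of Bonchi et al., their Theorem 1, states that this problem is NP-hard.

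In this paper we derive that theorem *directly from satisfiability*. Arcs play the role of literals, traces play the role of clauses, and the solutions are exactly the satisfying assignments.

A toy example shows the whole argument. For the formula (x ∨ y) ∧ (¬x ∨ y) ∧ (¬x ∨ ¬y), draw an arc from each of x, ¬x, y, ¬y to a node w. Add the clauses x ∨ ¬x and y ∨ ¬y. For each of the five clauses, record a trace in which its literals become active first and w follows. Suppose that two arcs must reach w in all five traces. The added clauses force us to spend one arc on each variable, and the original clauses leave only the arcs from ¬x and y. This is the satisfying assignment.

Our contributions are the following.

- We prove the hardness theorem by a single reduction from satisfiability. Like the original proof, ours applies even when η = 1 and all arcs point to one node.
- We prove hardness for tree traces of depth at most two, with η part of the input. For tree traces, the problem is solvable in polynomial time if the depth is at most one or if η = 1.

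Section 2 discusses earlier work and the origin of our ingredients. Section 3 contains the definitions and proofs, and Sect. 4 closes with open questions.

## 2 Related work

The closest work is that of Bonchi et al. (2013), whose proof is the only one we know for (k, η)-COVER. They start from SETCOVER, create one node per set, join these nodes to a common target, and create one trace per element. The hardness of SETCOVER is taken as known. Karp (1972) obtains it from satisfiability by way of CLIQUE and VERTEXCOVER.

Similar constructions appear in network inference. Gomez-Rodriguez et al. (2012) use one node per set and one extra node to reduce maximum coverage to a likelihood maximization problem. Huang et al. (2017) reduce HITTINGSET to the construction of an undirected network from ordered observations.

Our proofs use known devices. The star in Theorem 1 is that of Bonchi et al. Forcing a truth assignment by n complementary pairs and a budget of n is folklore, familiar from textbook reductions to VERTEXCOVER and HITTINGSET. The count in Theorem 2 is the standard incidence-graph argument for finding dense subgraphs of a given size in bipartite graphs, a problem shown NP-complete by Corneil and Perl (1984). To our knowledge, its realization by tree traces is new. Bonchi et al. (2013, Sect. 6) leave the complexity of that case open.

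## 3 Problem definition

We use the model and notation of Bonchi et al. (2013).

**Underlying graph.** We are given a directed graph $G=(N,A)$.

**Traces over the graph.** We are also given a set $\Pi$ of traces. A trace $\phi$ activates a set of nodes $N_\phi\subseteq N$ in some temporal order. It is represented by the acyclic graph $G_\phi=(N_\phi,A_\phi)$, whose arcs are those $(u,v)\in A$ with $u,v\in N_\phi$ and $u$ activated before $v$. The set $S_\phi$ of *sources* consists of the nodes of in-degree zero in $G_\phi$.

In both of our reductions $G$ is acyclic. Every induced subgraph of $G$ is then a valid trace, since its nodes can be activated in topological order.

**Definition 1** (TREE TRACES) We call $\phi$ a *tree trace* if each component of $G_\phi$ is a tree directed away from a source. Its *depth* is the largest number of arcs on a directed path.

**Objective function.** A set of arcs is scored by the number of activations it accounts for.

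**Definition 2** (COVERAGE) For $A'\subseteq A$, a node $u\in N_\phi\setminus S_\phi$ is *reached in* $\phi$ if some directed path from $S_\phi$ to $u$ has all its arcs in $A'\cap A_\phi$. The *coverage* $C_\Pi(A')$ is the number of pairs $(\phi,u)$ such that $u$ is reached in $\phi$.

**Problem 1** ((k, η)-COVER) Given $G$, $\Pi$, an integer $k$ and a rational $\eta\in[0,1]$, decide whether some $A'\subseteq A$ satisfies

$$|A'|\le k\qquad\text{and}\qquad C_\Pi(A')\ge\eta\sum_{\phi\in\Pi}|N_\phi\setminus S_\phi|.$$

We call such a set $A'$ a *solution*. There are two optimization versions. MAXCOVER maximizes the coverage for a given $k$, and MINARCSET minimizes $|A'|$ for a given $\eta$.

### 3.1 Problem characterization

We begin with the main theorem. The only result we use is that SAT is NP-complete (Cook 1971). An instance of SAT is a collection of clauses, each a nonempty set of literals. The question is whether some truth assignment makes a literal of every clause true.

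**Theorem 1** (Bonchi et al. 2013) *Deciding (k, η)-COVER is NP-hard, even when η = 1 and all arcs of G point to the same node.*

*Proof* Take a SAT instance on $n$ variables, and add the clause $\{x,\neg x\}$ for each variable $x$. Let $G$ have an arc from each of the $2n$ literals to a new node $w$. For each clause $c$, take the trace induced by $c\cup\{w\}$. Set $k=n$ and $\eta=1$. This takes polynomial time.

In the trace of $c$ the only non-source is $w$, and it is reached exactly when we keep the arc of some literal of $c$. A solution is therefore a set of at most $n$ literals that meets every clause. A set of at most $n$ literals meets the $n$ disjoint added clauses if and only if it contains exactly one literal of each variable, that is, it is the set of true literals of an assignment. It then meets the original clauses if and only if this assignment satisfies them. □

An exact algorithm for MAXCOVER or MINARCSET decides Problem 1, so both are NP-hard as well.

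The proof above uses the choice among several parents of $w$. A tree trace offers no such choice, but hardness can instead come from arcs that are useful in two traces at once. Here we use the NP-completeness of CLIQUE (Karp 1972): given a simple graph $(V,E)$ and an integer $q\ge2$, decide whether it has $q$ pairwise adjacent vertices.

**Theorem 2** *With η part of the input, (k, η)-COVER is NP-hard even when every trace is a single tree of depth at most two.*

*Proof* Take a CLIQUE instance and let $m=\binom q2$. We may assume $q\le|V|$ and $m\le|E|$, since otherwise the answer is no. Let $G$ have node set $V\cup\{w\}\cup E$, an arc $(v,w)$ for each $v\in V$, and an arc $(w,e)$ for each $e\in E$. For each $v\in V$, take the trace induced by $\{v,w\}\cup\{e\in E: v\in e\}$. It is a tree with source $v$ and depth at most two. The traces have $|V|+2|E|$ non-sources in total. Set

$$k=q+m,\qquad \eta=\frac{q+2m}{|V|+2|E|},$$

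so that the required coverage is $k+m$. This takes polynomial time.

Suppose that $A'$ keeps the arcs of the vertices $U\subseteq V$ and of the edges $F\subseteq E$. If $v\in U$, then in the trace of $v$ we reach $w$ and the edges of $F$ incident to $v$. If $v\notin U$, we reach nothing there. Writing $t$ for the number of edges of $F$ with both ends in $U$, we obtain

$$C_\Pi(A')=|U|+\sum_{e\in F}|e\cap U|\;\le\;|A'|+t. \tag{1}$$

By the equality in (1), a $q$-clique together with its $m$ edges gives a solution. Conversely, by the inequality, any solution has $t\ge m$. Then $|F|\ge m$, and so $|U|\le q$. A set of at most $q$ vertices that spans at least $\binom q2$ edges is a $q$-clique. □

Theorem 2 also implies the NP-hardness of the general problem. The next observation shows that, unless P = NP, it cannot be extended to full coverage or to depth one.

**Lemma 1** *For tree traces, (k, η)-COVER is solvable in polynomial time if η = 1, and also if every trace has depth at most one.*

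*Proof* In a tree trace, each arc is the only one entering its head. Hence for $\eta=1$ a solution exists exactly when $|\bigcup_\phi A_\phi|\le k$. At depth at most one, every arc of a trace leaves a source, so $C_\Pi(A')=\sum_\phi|A'\cap A_\phi|$. This is maximized by the $\min(k,|A|)$ arcs that occur in the most traces. □

### 3.2 Comparing the proofs

Traced back to Cook's theorem through Karp's reductions, the published proof follows the chain

SAT → CLIQUE → VERTEXCOVER → SETCOVER → (k, η)-COVER.

It builds a compatibility graph on occurrences of literals, complements that graph, turns it into a set system, and turns the set system into traces. The proof of Theorem 1 replaces the first three constructions with the clauses $\{x,\neg x\}$ and one pigeonhole observation.

The simplification lies in removing this dependence. The final gadget is unchanged: when all arcs point to one node and $\eta=1$, the problem is a restatement of SETCOVER, so the original proof obtains all of its hardness from the cited result. A reader who takes SETCOVER for granted will find the two reductions of similar size. The original one has the separate merit of preserving approximation ratios, which we do not claim for ours.

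## 4 Conclusions

We proved that (k, η)-COVER is NP-hard by reading literals as arcs and clauses as traces, with Cook's theorem as the only prerequisite. We also showed that partial coverage is NP-hard for tree traces of depth at most two.

Some questions about tree traces remain. How well can MAXCOVER and MINARCSET be approximated in this case? Both of our constructions use a node of large degree. What is the complexity for tree traces when the underlying graph has bounded degree?

## References

- Bonchi F, De Francisci Morales G, Gionis A, Ukkonen A (2013) Activity preserving graph simplification. *Data Min Knowl Discov*. doi:10.1007/s10618-013-0328-8
- Cook SA (1971) The complexity of theorem-proving procedures. In: *Proceedings of the third annual ACM symposium on theory of computing*, ACM, pp 151–158
- Corneil DG, Perl Y (1984) Clustering and domination in perfect graphs. *Discrete Appl Math* 9(1):27–39
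- Gomez-Rodriguez M, Leskovec J, Krause A (2012) Inferring networks of diffusion and influence. *ACM Trans Knowl Discov Data* 5(4):21. Preliminary version in KDD 2010; arXiv:1006.0234
- Huang Y, Janardhanan MV, Reyzin L (2017) Network construction with ordered constraints. arXiv:1702.07292
- Karp RM (1972) Reducibility among combinatorial problems. In: *Complexity of computer computations*, Plenum Press, New York, pp 85–103
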